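\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Stage}{Stage}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\gap}{\mathfrak{G}}
\newcommand{\erg}{\mathrm{erg}}
\newcommand{\out}{\mathrm{out}}
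\newcommand{\norm}[2][]{\|{#2}\|_{#1}}
\newcommand{\scp}[2]{\langle{#1},{#2}\rangle}

\begin{document}

\title{Accelerated Douglas--Rachford methods without strong convexity:
pointwise step-sizes and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider bilinearly coupled saddle-point problems whose convex
  functionals act pointwise, as in variational imaging and linear
  programming. Douglas--Rachford methods reduce the restricted primal-dual
  gap of such problems at the dimension-free rate $\mO(1/k)$, and at the rate
  $\mO(1/k^2)$ if one functional is strongly convex. We show that strong
  convexity can be dispensed with. If the gap is restricted by $L^p$ bounds,
  $2\le p\le\infty$, then an iteration with adaptive pointwise step-sizes
  achieves $\mO(k^{-2+2/p})$ after $k$ linear solves. In particular, pointwise
  bounds give $\mO(1/k^2)$. The convex integrands are arbitrary, and the
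  constant depends neither on the number of points nor on the norm of the
  coupling operator. Only $\mO(\log k)$ different matrices occur, and all but
  $\mO(\log k)$ solves may be replaced by preconditioning steps. For every
  $p$, the rate is optimal among deterministic methods based on diagonally
  weighted linear solves. With scalar step-sizes, $\mO(1/k)$ cannot be
  improved.
\end{abstract}

\section{Introduction}

The subject of this paper is the saddle-point problem
\begin{equation}
  \label{eq:saddle}
  \min_{x\in\dom\mF}\ \max_{y\in\dom\mG}\ \mL(x,y),
  \qquad \mL(x,y)=\scp{\mK x}{y}+\mF(x)-\mG(y),
\end{equation}
with a linear map $\mK:X\to Y$ and functionals that act pointwise. By this we
mean the following. A finite set $\Omega=\Omega_X\sqcup\Omega_Y$ carries
weights $\omega_i>0$ with $\sum_i\omega_i=1$. The spaces $X$ and $Y$ are
products of blocks $\RR^{d_i}$, $d_i\le d$, over $\Omega_X$ and $\Omega_Y$.
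For $z=(x,y)$ and $w$ in $Z=X\times Y$,
\begin{equation}
  \label{eq:pointwise}
  \scp{z}{w}=\sum_{i\in\Omega}\omega_i\,z_i\cdot w_i,
  \qquad
  \mF(x)+\mG(y)=\Phi(z)=\sum_{i\in\Omega}\omega_i\,\phi_i(z_i),
\end{equation}
where each $\phi_i$ is proper, convex and lower semi-continuous. We think of
$d$ as small and of $m=|\Omega|$ as very large. Linear programs, network
flows and the usual total-variation models are of this form.

Write $A(x,y)=(\mK^*y,-\mK x)$, and let
$\norm[p]{z}=(\sum_i\omega_i|z_i|^p)^{1/p}$ and
$\norm[\infty]{z}=\max_i|z_i|$. Optimality is measured by the restricted
primal-dual gap
\[
  \gap_{Z_0}(x,y)=\sup_{(x',y')\in Z_0}\mL(x,y')-\mL(x',y),
\]
where the test set
\[
  Z_0=Z_p(R,S)=\{z'\in\dom\Phi:\ \norm[p]{z'}\le R,\ \norm[p]{Az'}\le S\}
\]
is assumed to contain a saddle point.

Bredies and Sun \cite{BS} study the Douglas--Rachford iteration \cite{LM} that
alternates between the resolvents of $\partial\Phi$ and $A$. Each step
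requires one linear solve. Their Theorem~1, with both step-sizes equal to $R/S$,
bounds the gap on $Z_2(R,S)$ by $RS/k$ after $k$ steps. Their main result is
that varying the two scalar step-sizes yields $\mO(1/k^2)$, provided that
$\mF$ is strongly convex. Explicit methods have the same two rates under the
same assumptions \cite{CP}. This leaves open whether the implicit linear step
can ever improve the order of convergence. The iteration in \cite{BS} is
derived for a general step-size \emph{operator}, and adaptive step-sizes and
instationary preconditioners are named there as directions for further work.

We show that an adaptive step-size operator does improve the order, and we
determine by how much. There are three results. First, for $2\le p\le\infty$
we construct an iteration whose output after $k$ linear solves satisfies
\begin{equation}
  \label{eq:intro-rate}
  \gap_{Z_p(R,S)}\le C\,d\,\frac{RS}{k^{2-2/p}}
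\end{equation}
with a universal constant $C$ (Theorem~\ref{thm:main}). No strong convexity,
smoothness or error bound is assumed. For example, the full gap per pixel of
$L^1$-TV denoising is $\mO(1/k^2)$, uniformly in the image and its size.
Second, the rate persists if all but $\mO(\log k)$ solves are replaced by one
step of a spectrally equivalent preconditioner (Corollary~\ref{cor:precon}).
Third, the exponent in \eqref{eq:intro-rate} is optimal for each $p$ among all
deterministic methods that access $\mK$ through diagonally weighted solves.
For $p=\infty$ this remains true if $\mF$ is strongly convex and
$\norm{\mK}\le2$. Methods with scalar step-sizes cannot beat $1/k$ in the
merely convex case, even for $p=\infty$ (Theorem~\ref{thm:lower}).

We are not aware of an earlier bound $\mO(k^{-1-\delta})$, $\delta>0$, for
this class with a constant independent of $m$, even for linear programs. The
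order $1/k$ is optimal if $\mK$ is only multiplied with vectors
\cite{Nem,OX}, and likewise for sums of black-box functions with Euclidean
proximal oracles \cite{WS}. For smooth problems, rates $\mO(1/k^2)$ without
strong convexity are known, see \cite{HF}. Interior-point methods converge
linearly, but their guarantees require on the order of $\sqrt m$ solves to
halve the gap \cite{NN}. The bounds for width reduction \cite{CMMP},
higher-order smoothing \cite{Bul} and ball acceleration \cite{CJJ} also grow
with $m$ in our normalization. For unit-capacity flows, weighted central
paths \cite{Mad,KLS} give results that are close in spirit to ours. We compare
with them in Remark~\ref{rem:flow}.

Several ingredients of our method are known. Its inner loop is Halpern's
iteration \cite{Hal} for the Peaceman--Rachford operator, see
\cite{Lie,Dia,SYZZ}. Splitting along a barrier path, with a scalar penalty,
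was proposed in \cite{LMYZ}, and splitting metrics are related to barrier
Hessians in \cite{PG}. Fixed diagonal step-sizes are used in \cite{PC}, and
adaptive scalings in \cite{YMWC,ZGU}. We smooth general integrands by the
log-Laplace transform that underlies the entropic barrier \cite{BE}. The new
point is the choice of the step-size as a \emph{fractional power} of the
inverse Hessian of the smoothed integrand, which is the square root for
$p=\infty$, together with the interpolation estimate that this choice permits.

Section~\ref{sec:basic} analyzes the inner loop and its preconditioned form.
Section~\ref{sec:acc} introduces the step-size rule, proves
\eqref{eq:intro-rate} and gives applications. Section~\ref{sec:lower} contains
the lower bounds, and Section~\ref{sec:summary} collects the rates and the
remaining questions.

\section{The basic iteration}
\label{sec:basic}

The operator $A$ is skew-adjoint, and $z^*$ is a saddle point if and only if
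$-Az^*\in\partial\Phi(z^*)$. For $z=(x,y)$ and $z'=(x',y')$ we have
\begin{equation}
  \label{eq:lagrangian}
  \mL(x,y')-\mL(x',y)=\Phi(z)-\Phi(z')+\scp{z}{Az'}.
\end{equation}
A \emph{step-size operator} is a block-diagonal operator
$\Sigma=\diag(\Sigma_i)_{i\in\Omega}$ with symmetric positive definite blocks.
Its restrictions to $X$ and $Y$ are called $\sigma$ and $\tau$. We write
$\norm[Q]{z}^2=\scp{Qz}{z}$, and $u_X,u_Y$ for the components of $u\in Z$.

Let $B$ be a maximally monotone operator on $Z$. It will later be a smoothed
version of $\partial\Phi$. Given an anchor $(\bar z,\bar w)\in Z\times Z$ and
$N\ge1$, put $v^0=\bar z+\Sigma\bar w$ and compute, for $j=0,\dots,N-1$,
\begin{equation}
  \label{eq:stage}
  \left\{
  \begin{aligned}
    z&=(\id+\Sigma B)^{-1}(v^j),\qquad w=\Sigma^{-1}(v^j-z),\\
    \tilde z&=(\id+\Sigma A)^{-1}(2z-v^j),\\
    v^{j+1}&=\tfrac1{j+2}v^0+\tfrac{j+1}{j+2}\bigl(v^j+2(\tilde z-z)\bigr).
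  \end{aligned}
  \right.
\end{equation}
The triple $(z,w,\tilde z)$ from the last pass is denoted by
$\Stage(B,\Sigma,\bar z,\bar w,N)$. It satisfies $w\in Bz$. With $u=2z-v^j$,
the linear step for $\tilde z=(\tilde x,\tilde y)$ reads
\begin{equation}
  \label{eq:linear}
  T\tilde x=b,\quad \tilde y=u_Y+\tau\mK\tilde x,
  \qquad\text{where}\quad
  T=\sigma^{-1}+\mK^*\tau\mK,\quad b=\sigma^{-1}u_X-\mK^*u_Y.
\end{equation}

\subsection{Estimate for one stage}

We need an estimate against arbitrary pairs $(z',w')$, which need not belong
to the graph of either operator.

\begin{lemma}
  \label{lem:stage}
  Let $(z,w,\tilde z)=\Stage(B,\Sigma,\bar z,\bar w,N)$. For $z',w'\in Z$ put
  \[
    D=\norm[\Sigma^{-1}]{\bar z-z'}^2+\norm[\Sigma]{\bar w-w'}^2.
  \]
  Then
  \begin{equation}
    \label{eq:stage-est}
    \scp{z-z'}{w-w'}-\scp{z'}{w'}+\scp{\tilde z}{w'+Az'}
    \le\frac{\norm[\Sigma^{-1}]{v^0-z'-\Sigma w'}^2}{4N}\le\frac{D}{2N}.
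  \end{equation}
\end{lemma}

\begin{proof}
  In this proof, $[\cdot,\cdot]=\scp{\Sigma^{-1}\cdot}{\cdot}$, and
  $\norm{\cdot}$ is the corresponding norm. The map
  $P:v^j\mapsto v^j+2(\tilde z-z)$ is the composition of the reflected
  resolvents of $\Sigma B$ and $\Sigma A$, so it is non-expansive. With
  $e^j=\frac12(v^j-Pv^j)$, this means
  \begin{equation}
    \label{eq:firm}
    \norm{e^{j+1}-e^j}^2\le[e^{j+1}-e^j,v^{j+1}-v^j].
  \end{equation}
  We first recall the potential argument for Halpern's iteration
  \cite{Lie,Dia}. The update gives
  \[
    v^{j+1}-v^j=-\frac{v^{j+1}-v^0}{j+1}-2e^j
    =-\frac{v^j-v^0+2(j+1)e^j}{j+2}.
  \]
  In \eqref{eq:firm}, use the first expression against $e^{j+1}$ and the
  second against $e^j$, and multiply by $(j+1)(j+2)$. The result is
  $U_{j+1}\le U_j$ for $U_j=(j+1)\bigl(j\norm{e^j}^2+[e^j,v^j-v^0]\bigr)$.
  Since $U_0=0$, the vectors $v=v^{N-1}$ and $e=e^{N-1}$ satisfy
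  \begin{equation}
    \label{eq:halpern}
    (N-1)\norm{e}^2+[e,v-v^0]\le0.
  \end{equation}

  Now let $\tilde w=-A\tilde z$ and $v'=z'+\Sigma w'$. By \eqref{eq:stage},
  \[
    z+\Sigma w=v,\qquad z-\Sigma w=\tilde z-\Sigma\tilde w,\qquad
    \tilde z+\Sigma\tilde w=v-2e.
  \]
  The identity $4\scp{a}{b}=\norm{a+\Sigma b}^2-\norm{a-\Sigma b}^2$ and
  \eqref{eq:halpern} therefore yield
  \begin{align*}
    \scp{z-z'}{w-w'}-\scp{\tilde z-z'}{\tilde w-w'}
    &=\tfrac14\norm{v-v'}^2-\tfrac14\norm{v-v'-2e}^2
     =[e,v-v']-\norm{e}^2\\
    &\le[e,v^0-v']-N\norm{e}^2\le\frac{\norm{v^0-v'}^2}{4N}.
  \end{align*}
  As $A$ is skew-adjoint,
  $\scp{\tilde z-z'}{\tilde w-w'}=\scp{z'}{w'}-\scp{\tilde z}{w'+Az'}$.
  Finally, $\norm{v^0-v'}^2\le2D$.
\end{proof}

\subsection{Preconditioning}

Let $M$ be self-adjoint with $T\le M\le\kappa T$. The first inequality says
that $M$ is a feasible preconditioner in the sense of \cite{BS0}. Put
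\[
  \mathcal P(x,u)=T^{-1}(\sigma^{-1}x+\mK^*\tau u),\qquad (x,u)\in X\times Y.
\]
The \emph{preconditioned stage} starts with
$\hat x^0=\mathcal P(\bar z_X,\bar w_Y)$ and replaces the equation
$T\tilde x=b$ in \eqref{eq:linear} by
\begin{equation}
  \label{eq:precon}
  \tilde x=\hat x^j+M^{-1}(b-T\hat x^j),\qquad
  \hat x^{j+1}=\tfrac1{j+2}\hat x^0+\tfrac{j+1}{j+2}(2\tilde x-\hat x^j).
\end{equation}
After the last pass it returns $z$, $w$ and
$\tilde z=(\tilde x,\,u_Y+\tau\mK T^{-1}b)$. Thus $T^{-1}$ is applied twice,
whatever the value of $N$.

\begin{lemma}
  \label{lem:precon}
  For the output of the preconditioned stage, $w\in Bz$, and the left-hand
  side of \eqref{eq:stage-est} is at most $(\kappa+1)D/(4N)$.
\end{lemma}

\begin{proof}
  As in \cite{BS}, we add a dual variable that is constrained to be zero. Let
  $H=(M-T)^{1/2}$ and consider on $Z\times X$ the operators
  \[
    (x,y,z_0)\mapsto(\mK^*y+Hz_0,-\mK x,-Hx),\qquad
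    B\times\partial\mI_{\{0\}},\qquad \diag(\Sigma,\id)
  \]
  in place of $A$, $B$ and $\Sigma$. Here $\mI$ denotes an indicator function.
  Take the anchor $(\bar z,0)$, $(\bar w,H\hat x^0)$. If the additional
  component of $v^j$ is $H\hat x^j$, then $z_0=0$, and the linear step becomes
  \[
    \tilde z_0=H(\tilde x-\hat x^j),\qquad T\tilde x+H\tilde z_0=b,\qquad
    \tilde y=u_Y+\tau\mK\tilde x.
  \]
  By induction, \eqref{eq:stage} for these data is exactly the preconditioned
  iteration \eqref{eq:precon}.

  The proof of Lemma~\ref{lem:stage} applies to these data. We use the test
  pair $(z',0)$, $(w',H\check x)$ with $\check x=\mathcal P(z'_X,w'_Y)$. Since
  $\check x-z'_X=T^{-1}\mK^*\tau(w'+Az')_Y$, the additional component
  contributes
  \[
    \scp{\tilde z_0}{H(\check x-z'_X)}
    =\scp{\tau\mK(T^{-1}b-\tilde x)}{(w'+Az')_Y}
  \]
  to the left-hand side of \eqref{eq:stage-est}. This is accounted for by
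  returning $u_Y+\tau\mK T^{-1}b$ in place of $\tilde y$.

  To the squared norm in \eqref{eq:stage-est}, the additional component
  contributes
  $\norm{H(\hat x^0-\check x)}^2\le(\kappa-1)\norm[T]{\hat x^0-\check x}^2$.
  The map $(\mathcal P,\mK\mathcal P)$ is the orthogonal projection onto the
  graph of $\mK$ for the squared norm
  $\norm[\sigma^{-1}]{x}^2+\norm[\tau]{u}^2$. Hence
  $\norm[T]{\hat x^0-\check x}^2\le D$, and the total is at most
  $2D+(\kappa-1)D$.
\end{proof}

\section{Acceleration by pointwise step-sizes}
\label{sec:acc}

By Lemma~\ref{lem:stage}, a stage of length $N$ has error $D/N$. We will use
the outcome of one stage to choose a step-size operator for which $D$ is small
in the next. The idea, for $p=\infty$, is as follows. After a stage with
accuracy $h^2$, the blockwise distances to a solution are $\mO(h)$ in the
Hessian metric of the smoothed integrands, but only in the $L^1$ sense. In the
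Euclidean metric they are $\mO(1)$ in the $L^\infty$ sense. In the geometric
mean of the two metrics, the squared $L^2$ distance is then $\mO(h)$. So
$\mO(1/h)$ further steps suffice to improve the accuracy by a constant factor.

\subsection{Centerings of convex integrands}

We first isolate the property of the smoothing that is needed. For a proper,
convex and lower semi-continuous $\phi$ on $\RR^d$, let
$\Gamma_\phi(z,w)=\phi(z)+\phi^*(w)-z\cdot w$.

\begin{definition}
  A \emph{$\nu$-centering of $\phi$ at level $h>0$} consists of a maximally
  monotone operator $B$ on $\RR^d$ and, for each pair with $w\in Bz$, a
  symmetric positive definite matrix $E=E(z,w)$ such that
  \begin{equation}
    \label{eq:centering}
    h|E^{-1}(z'-z)|+h|E(w'-w)|
    \le\Gamma_\phi(z',w')+(z'-z)\cdot(w'-w)+h^2\bigl(\nu+|z'|^2+|w'|^2\bigr)
  \end{equation}
  for all $z',w'\in\RR^d$.
\end{definition}

In all our constructions, $B$ is the gradient of a smoothed version of $\phi$,
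and $E$ is the inverse square root of its Hessian. We will use the identity
\begin{equation}
  \label{eq:gamma-id}
  \Gamma_\phi(z',w')+(z'-z)\cdot(w'-w)
  =\phi(z')+\phi^*(w')-w\cdot z'-z\cdot w'+z\cdot w.
\end{equation}
The common integrands have explicit centerings.

\begin{proposition}
  \label{prop:explicit}
  The following are $3$-centerings at level $h$.
  \begin{enumerate}
  \item For $\phi=\mI_{[0,\infty[}$: \ $Bz=-h^2/z$ for $z>0$, and $E=z/h$.
  \item For $\phi=\mI_{\{|z|\le\alpha\}}$, $\alpha>0$: \ $B=h^2\nabla b$ and
    $E=(h^2\nabla^2b(z))^{-1/2}$, where $b(z)=-\log(\alpha^2-|z|^2)$.
  \item For $\phi(z)=\frac\gamma2|z|^2+f\cdot z$, $\gamma\ge0$: \
    $Bz=(\gamma+2h^2)z+f$ and $E=(\gamma+2h^2)^{-1/2}\id$.
  \end{enumerate}
  In the first two cases, $\phi$ may be translated and a linear function may
  be added, with $B$ shifted accordingly. If $(B,E)$ is a $\nu$-centering of
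  $\phi$, then $(B^{-1},E^{-1})$ is a $\nu$-centering of $\phi^*$.
\end{proposition}

\begin{proof}
  In the first case we may assume $z'\ge0\ge w'$. The left-hand side of
  \eqref{eq:centering} is $|w||z'-z|+z|w'-w|\le|w|z'+z|w'|+2h^2$, and
  \eqref{eq:gamma-id} equals $|w|z'+z|w'|-h^2$.

  In the second case, put $\varrho=\alpha^2-|z|^2$. For $\Delta\in\RR^d$ let
  $t=\nabla b(z)\cdot\Delta=2z\cdot\Delta/\varrho$ and
  $|\Delta|_z^2=\nabla^2b(z)\Delta\cdot\Delta=2|\Delta|^2/\varrho+t^2$. Then
  \[
    |z+\Delta|\le\alpha\iff t+|\Delta|^2/\varrho\le1
    \iff|\Delta|_z^2\le1+(1-t)^2.
  \]
  For $z'=z+\Delta\in\dom\phi$ we obtain $t\le1$ and $|\Delta|_z\le2-t$, that
  is,
  \[
    h|E^{-1}(z'-z)|\le2h^2-w\cdot(z'-z).
  \]
  Also, $|\Delta|_z\le1$ implies $z+\Delta\in\dom\phi$ and $t\le1$. Since
  $h|Ea|=\sup_{|\Delta|_z\le1}a\cdot\Delta$, this gives
  $h|Ew'|\le\phi^*(w')-z\cdot w'$ and $h|Ew|\le h^2$. Adding the three
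  estimates proves \eqref{eq:centering}.

  In the third case let $\psi=\phi+h^2|\cdot|^2$, so that
  $\Gamma_\psi(z',w')\le\Gamma_\phi(z',w')+h^2|z'|^2$. For $\psi$, the
  expression \eqref{eq:gamma-id} equals
  $\frac12|E^{-1}(z'-z)|^2+\frac12|E(w'-w)|^2$, and Young's inequality applies.

  The first two cases did not use the term $|z'|^2+|w'|^2$. Without it,
  \eqref{eq:centering} is invariant under translations in either variable.
  The last assertion follows from the symmetry of \eqref{eq:centering}.
\end{proof}

No special structure is needed for a centering to exist.

\begin{proposition}
  \label{prop:universal}
  There is a universal constant $C_0$ such that every proper, convex and lower
  semi-continuous $\phi$ on $\RR^d$ has a $C_0d$-centering at every level
  $h>0$.
\end{proposition}

\begin{proof}
  We use the following consequence of Borell's lemma, see \cite{Bor} and
  \cite[Section~2.4]{BGVV}. There is a universal $c>0$ such that, whenever
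  $\eta$ is an affine function of a log-concave random vector and has mean $0$
  and variance $1$,
  \begin{equation}
    \label{eq:borell}
    \EE e^{c\eta}\le2,\qquad \EE|\eta|\ge2c.
  \end{equation}

  The function $\psi=(\phi^*+h^2|\cdot|^2)^*+h^2|\cdot|^2$ is finite and
  strongly convex. It satisfies $\psi\le\phi+h^2|\cdot|^2$ and
  $\psi^*\le\phi^*+h^2|\cdot|^2$, so
  \begin{equation}
    \label{eq:psi-phi}
    \Gamma_\psi(z',w')\le\Gamma_\phi(z',w')+h^2(|z'|^2+|w'|^2).
  \end{equation}
  Let $\mu=h^2/c^2$ and
  \[
    L(w)=\mu\log\int_{\RR^d}e^{(w\cdot\zeta-\psi(\zeta))/\mu}\,d\zeta.
  \]
  This function is finite, smooth and convex, so $B=(\nabla L)^{-1}$ is
  maximally monotone. Fix $w$ and put
  $V(\zeta)=(\psi(\zeta)-w\cdot\zeta+\psi^*(w))/\mu$. Then $V$ is convex with
  minimum $0$. Let $\xi$ have density proportional to $e^{-V}$. Its mean is
  $z=\nabla L(w)$, and its covariance $C$ is positive definite. We set
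  $E=(C/\mu)^{1/2}$.

  \emph{The primal estimate.} For $u\in\RR^d$ let
  $W(\zeta)=V(\zeta)-u\cdot(\zeta-z)$. A change of variables and convexity give
  \[
    \int e^{-W}=2^{-d}\int e^{-W((\zeta+z')/2)}\,d\zeta
    \ge2^{-d}e^{-W(z')/2}\int e^{-W/2}.
  \]
  By Jensen's inequality,
  $\int e^{-W/2}/\int e^{-V}=\EE e^{(V(\xi)+u\cdot(\xi-z))/2}\ge e^{\EE V(\xi)/2}$.
  Dividing the previous display by $\int e^{-V}$ and taking logarithms, we get
  \[
    \EE V(\xi)+u\cdot(z'-z)\le V(z')+2d\log2+2\log\EE e^{u\cdot(\xi-z)}.
  \]
  With $u=0$ and $z'$ the minimizer of $V$, this shows
  $\EE V(\xi)\le2d\log2$. For arbitrary $z'$, we maximize over
  $|C^{1/2}u|=c$ and use \eqref{eq:borell} to obtain
  \begin{equation}
    \label{eq:primal-est}
    c|C^{-1/2}(z'-z)|\le V(z')-\EE V(\xi)+2(d+1)\log2.
  \end{equation}

  \emph{The dual estimate.} Let $\eta=(w'-w)\cdot(\xi-z)$ and
  $g=1+\frac12(\sgn\eta-\EE\sgn\eta)$. Then $0\le g\le2$ and $\EE g=1$. By
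  \eqref{eq:borell}, $\EE[g\eta]=\frac12\EE|\eta|\ge c|C^{1/2}(w'-w)|$. We
  multiply
  \[
    \psi^*(w')\ge w'\cdot\xi-\psi(\xi)
    =\psi^*(w)+(w'-w)\cdot z+\eta-\mu V(\xi)
  \]
  by $g$ and take expectations. As $V\ge0$, this gives
  \begin{equation}
    \label{eq:dual-est}
    c|C^{1/2}(w'-w)|\le\psi^*(w')-\psi^*(w)-(w'-w)\cdot z+2\mu\,\EE V(\xi).
  \end{equation}

  Add $\mu$ times \eqref{eq:primal-est} to \eqref{eq:dual-est}. Since
  $c\mu C^{-1/2}=hE^{-1}$ and $cC^{1/2}=hE$, identity \eqref{eq:gamma-id} yields
  \[
    h|E^{-1}(z'-z)|+h|E(w'-w)|
    \le\Gamma_\psi(z',w')+(z'-z)\cdot(w'-w)+(4d+2)\mu\log2.
  \]
  In view of \eqref{eq:psi-phi}, we may take $C_0=5/c^2$.
\end{proof}

\subsection{The accelerated iteration and its rate}

Fix $p\in[2,\infty]$ and let $q\in[1,2]$ be the conjugate exponent, so that
$2/q=2-2/p$. Put $\pi(\zeta)=|\zeta|^p$ if $p<\infty$ and
$\pi=\mI_{\{|\zeta|\le1\}}$ if $p=\infty$. Let
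$\Pi(z)=\sum_i\omega_i\pi(z_i)$. In both cases,
\begin{equation}
  \label{eq:pi}
  \norm[2]{z}^2\le1+\Pi(z),\qquad\text{and}\qquad
  \Pi(z)\le1\ \text{ if }\ \norm[p]{z}\le1.
\end{equation}
The next lemma is the interpolation step described above. It determines both
the step-sizes and the anchors.

\begin{lemma}
  \label{lem:interpolation}
  Let $Q$ be a symmetric positive definite matrix, $a\in\RR^d$ and $h>0$. Let
  $\bar a$ minimize $\zeta\mapsto|Q(\zeta-a)|+h\pi(\zeta)$. Then, for all
  $a'\in\RR^d$,
  \[
    \frac{h^q}{4}\,Q^{2-q}(\bar a-a')\cdot(\bar a-a')
    \le h|Q(a'-a)|+h^2\pi(a').
  \]
\end{lemma}

\begin{proof}
  We may assume that $J=h^{-1}|Q(a'-a)|+\pi(a')$ is finite. By minimality,
  $h^{-1}|Q(\bar a-a)|+\pi(\bar a)\le J$. Hence $\Delta=\bar a-a'$ satisfies
  $|Q\Delta|\le2hJ$ and $|\Delta|\le2J^{1/p}$, where $J^{1/\infty}=1$.
  H\"older's inequality in an eigenbasis of $Q$, together with $q/p=q-1$, gives
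  \[
    Q^{2-q}\Delta\cdot\Delta\le|Q\Delta|^{2-q}|\Delta|^q\le4h^{2-q}J.
    \qedhere
  \]
\end{proof}

It suffices to treat $R=S=1$. Indeed, we may replace $\mK$ by $(R/S)\mK$ and
$\phi_i$ by $\phi_i(R\,\cdot)/(RS)$. The map $z\mapsto z/R$ then takes
$Z_p(R,S)$ to the set $Z_p(1,1)$ of the new problem and divides $\mL$ by $RS$.

The method for the normalized problem is given in Table~\ref{tab:method}. Its
last step returns the averaged point to $\dom\Phi$. The function $\rho$ used
there is a positive multiple of $|\cdot|^q$, so for an indicator function
$\phi_i$ this step is just a projection. The operator $\mK$ enters only
through the linear step \eqref{eq:linear}. Every other operation acts on each
block separately.

\begin{table}[ht]
  \centering
  \begin{tabular}{p{0.16\linewidth}p{0.76\linewidth}}
    \toprule
    Objective: & Solve \eqref{eq:saddle}, where $Z_p(1,1)$ contains a saddle
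    point\\
    \midrule
    Initialization: & $\bar z^0=\bar w^0=0$, \ $\Sigma^0=\id$, \
    $h_s=2^{-s/q}$, \ $N_s=2^{s+3}$\\[\medskipamount]
    Iteration: & For $s=0,\dots,n-1$, take $\nu$-centerings $(B_i^s,E_i^s)$ of
    $\phi_i$ at level $h_s$, let $B^s=\prod_iB_i^s$, and compute\\[\smallskipamount]
    & $\left\{\begin{aligned}
      &(z^s,w^s,\tilde z^s)=\Stage(B^s,\Sigma^s,\bar z^s,\bar w^s,N_s)\\
      &E_i=E_i^s(z_i^s,w_i^s),\qquad \Sigma_i^{s+1}=E_i^{2-q}\\
      &\bar z_i^{s+1}\in\textstyle\argmin_\zeta\
        |E_i^{-1}(\zeta-z_i^s)|+h_s\pi(\zeta)\\
      &\bar w_i^{s+1}\in\textstyle\argmin_\zeta\
        |E_i(\zeta-w_i^s)|+h_s\pi(\zeta)
    \end{aligned}\right.$\\ \addlinespace
    Output: & With $z^{\erg}=\sum_{s<n}8^s\tilde z^s/\sum_{s<n}8^s$, \
    $\varepsilon=2h_{n-1}^2$ and $\rho=(2\varepsilon\pi)^*$, let $z_i^{\out}$
    attain $\inf_\zeta\phi_i(\zeta)+\rho(z_i^{\erg}-\zeta)$ up to
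    $\varepsilon$\\
    \bottomrule
  \end{tabular}
  \caption{The accelerated iteration with pointwise step-sizes.}
  \label{tab:method}
\end{table}

\begin{theorem}
  \label{thm:main}
  Let $2\le p\le\infty$ and suppose that $Z_p(R,S)$ contains a saddle point of
  \eqref{eq:saddle}. Run $n\ge1$ stages of the method in
  Table~\ref{tab:method} on the normalized problem. This takes $k=8(2^n-1)$
  linear solves with at most $n$ different matrices. In the original scaling,
  the output satisfies
  \[
    0\le\gap_{Z_p(R,S)}(z^{\out})\le512\,(\nu+7)\,\frac{RS}{k^{2-2/p}}.
  \]
  One can take $\nu=C_0d$ for arbitrary integrands, and $\nu=3$ for those of
  Proposition~\ref{prop:explicit}.
\end{theorem}

\begin{proof}
  Let $R=S=1$. The gap is non-negative because the test set contains a saddle
  point. Fix $z'\in\dom\Phi$ and $w'\in\dom\Phi^*$ for which
  \[
    \Lambda=\nu+\norm[2]{z'}^2+\norm[2]{w'}^2+\Pi(z')+\Pi(w')
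  \]
  is finite. Define the affine function $\ell$ and the distances $D_s$ by
  \[
    \ell(z)=\scp{z}{w'+Az'}-\Phi(z')-\Phi^*(w'),\qquad
    D_s=\norm[(\Sigma^s)^{-1}]{\bar z^s-z'}^2+\norm[\Sigma^s]{\bar w^s-w'}^2.
  \]

  \emph{One stage.} In each block, apply Lemma~\ref{lem:interpolation} with
  $(Q,a,a')=(E_i^{-1},z_i^s,z_i')$ and with $(Q,a,a')=(E_i,w_i^s,w_i')$. Add
  the two estimates, use \eqref{eq:centering}, and sum with the weights
  $\omega_i$. This gives
  \[
    \frac{h_s^q}{4}D_{s+1}
    \le\Phi(z')+\Phi^*(w')-\scp{z'}{w'}+\scp{z^s-z'}{w^s-w'}+h_s^2\Lambda.
  \]
  Together with Lemma~\ref{lem:stage}, we obtain
  \begin{equation}
    \label{eq:one-stage}
    \ell(\tilde z^s)+\frac{h_s^q}{4}D_{s+1}\le\frac{D_s}{2N_s}+h_s^2\Lambda.
  \end{equation}

  \emph{Summation.} Since $h_s^q=2^{-s}$ and $N_s=2^{s+3}$, multiplying
  \eqref{eq:one-stage} by $8^s$ yields
  \[
    8^s\ell(\tilde z^s)+\frac{4^{s+1}}{16}D_{s+1}
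    \le\frac{4^s}{16}D_s+8^sh_s^2\Lambda.
  \]
  We have $D_0\le\Lambda$. The numbers $8^sh_s^2$ start at $1$ and at least
  double in each step, so $1+\sum_{s<n}8^sh_s^2\le2\cdot8^{n-1}h_{n-1}^2$. We
  sum over $s<n$ and divide by $\sum_{s<n}8^s\ge8^{n-1}$. With
  \eqref{eq:pi}, the result is
  \begin{equation}
    \label{eq:ergodic}
    \ell(z^{\erg})\le\varepsilon\Lambda
    \le\varepsilon\bigl(\nu+2+2\Pi(z')+2\Pi(w')\bigr).
  \end{equation}

  \emph{The gap.} Let $z'\in Z_p(1,1)$. Taking the supremum over $w'$ in
  \eqref{eq:ergodic} gives
  \begin{equation}
    \label{eq:envelope}
    \sum_i\omega_i(\phi_i^*+2\varepsilon\pi)^*(z_i^{\erg})
    -\Phi(z')+\scp{z^{\erg}}{Az'}\le\varepsilon(\nu+4).
  \end{equation}
  The infimal convolution of $\phi_i$ and $\rho$ is convex and has conjugate
  $\phi_i^*+2\varepsilon\pi$. It is nowhere $+\infty$, because $\rho$ is
  finite. It is nowhere $-\infty$, because its conjugate is finite at
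  $-(Az^*)_i$ for a saddle point $z^*\in Z_p(1,1)$. Hence it is continuous and
  equals $(\phi_i^*+2\varepsilon\pi)^*$. In particular, $z^{\out}$ is
  well-defined.

  Since $\rho$ is even, Young's inequality and the choice of $z^{\out}$ imply
  \begin{align*}
    \Phi(z^{\out})+\scp{z^{\out}-z^{\erg}}{Az'}
    &\le\sum_i\omega_i\bigl(\phi_i(z_i^{\out})
      +\rho(z_i^{\erg}-z_i^{\out})\bigr)+2\varepsilon\Pi(Az')\\
    &\le\sum_i\omega_i(\phi_i^*+2\varepsilon\pi)^*(z_i^{\erg})+3\varepsilon.
  \end{align*}
  By \eqref{eq:envelope} and \eqref{eq:lagrangian}, the gap is at most
  $\varepsilon(\nu+7)$. Finally, $k<16\cdot2^{n-1}$ gives
  $\varepsilon\le2(16/k)^{2/q}\le512\,k^{-2/q}$.
\end{proof}

\begin{corollary}
  \label{cor:precon}
  Suppose that in each stage a preconditioner with $T\le M\le\kappa T$ is
  available, and use preconditioned stages of length
  $\lceil(\kappa+1)/2\rceil N_s$. Then the estimate of Theorem~\ref{thm:main}
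  holds with $k=8(2^n-1)$. The cost is $\lceil(\kappa+1)/2\rceil k$
  preconditioning steps and $2n=\mO(\log k)$ exact solves.
\end{corollary}

\begin{proof}
  Lemma~\ref{lem:precon} shows that \eqref{eq:one-stage} remains valid.
\end{proof}

\begin{remark}
  For $p=2$ we have $\Sigma^s=\id$, and the classical order $1/k$ is
  recovered. Every $p>2$ gives a polynomial improvement. In terms of the
  Hessian $\mathsf H_i=E_i^{-2}$ of the smoothed integrand, the step-size is
  $\mathsf H_i^{-(p-2)/(2p-2)}$. It ranges from the identity to
  $\mathsf H_i^{-1/2}$ and never reaches the Newton scaling $\mathsf H_i^{-1}$.
\end{remark}

\subsection{Problems with bounded domains}

If the integrands have bounded domains, the theorem controls the full gap
$\gap=\gap_{\dom\Phi}$, and no information about the solution is required. In
this subsection all scalar products are the unweighted Euclidean ones, and
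$\Phi(z)=\sum_i\phi_i(z_i)$.

\begin{corollary}
  \label{cor:bounded}
  Suppose that $|\zeta|\le R_i$ on $\dom\phi_i$, with $R_i>0$, and let
  $\mK_{ij}$ be the blocks of $\mK$. Then $k=8(2^n-1)$ linear solves of the
  form \eqref{eq:linear} yield a point with
  \[
    \gap(z^{\out})\le\frac{1024\,(\nu+7)}{k^2}
    \sum_{i\in\Omega_Y,\ j\in\Omega_X}R_i\,\norm{\mK_{ij}}\,R_j.
  \]
\end{corollary}

\begin{proof}
  A saddle point exists because $\dom\Phi$ is bounded. Let
  $S_i=\sum_j\norm{A_{ij}}R_j$. Blocks with $S_i=0$ decouple from the problem,
  so assume $S_i>0$. Put $W=\sum_iR_iS_i$, which is twice the sum in the
  statement. Introduce
  \[
    \hat z_i=\frac{z_i}{R_i},\qquad
    (\hat A\hat z)_i=\frac{(Az)_i}{S_i},\qquad
    \hat\phi_i=\frac{\phi_i(R_i\,\cdot)}{R_iS_i},\qquad
    \omega_i=\frac{R_iS_i}{W}.
  \]
  These data define a problem of the form
  \eqref{eq:saddle}--\eqref{eq:pointwise} with Lagrangian $\mL/W$, and its set
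  $Z_\infty(1,1)$ is the whole domain. Apply Theorem~\ref{thm:main} with
  $p=\infty$.
\end{proof}

\begin{remark}
  Consider $L^1$-TV denoising with isotropic forward differences,
  \[
    \min_{0\le u\le1}\ \sum_i|u_i-f_i|+\alpha\sum_i|(\nabla u)_i|.
  \]
  Neither functional is strongly convex, so the accelerated schemes of
  \cite{BS,CP} do not apply. With $\mK=(\id,\nabla)$, all integrands are
  covered by Proposition~\ref{prop:explicit}, and the sum in
  Corollary~\ref{cor:bounded} is at most $1+4\alpha$ per pixel. The gap per
  pixel is therefore $\mO((1+\alpha)/k^2)$ with an absolute constant. The same
  argument applies to TV inpainting and to convex two-phase segmentation.
\end{remark}

\begin{remark}
  \label{rem:flow}
  Let $\mK$ be the incidence matrix of a directed graph with $\mathsf m$ edges
  of unit capacity. Constrain all vertex variables $x$ and edge variables $y$
  to $[0,1]$, with $x=1$ at the source and $x=0$ at the sink. The dual value
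  of $y$ is the net outflow of the source minus the total positive excess at
  the inner vertices. By path decomposition, $y$ contains a flow of at least
  this value. Thus $k$ systems of the form ``weighted Laplacian plus
  diagonal'' give a flow within $\mO(\mathsf m/k^2)$ of the maximum.

  With $k\approx\mathsf m^{1/3}$, only $\mO(\mathsf m^{1/3})$ units of flow
  remain to be found. The same trade-off, up to $\mathsf m^{o(1)}$, is reached
  in \cite{KLS} with a non-linear flow problem in each step, while \cite{Mad}
  uses about $\mathsf m^{3/7}$ linear systems. This is a comparison of
  iteration counts only. Maximum flow can be solved in almost-linear time by
  other means \cite{CKL}.
\end{remark}

\section{Lower bounds}
\label{sec:lower}

In this section all blocks are scalar and the weights are uniform. A
\emph{query} consists of a diagonal operator $\Sigma=\diag(\sigma,\tau)\ge0$
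and a vector $u\in Z$. Its answer is $z=(\id+\Sigma A)^{-1}u$ together with
$Az$. The inverse exists: $z+\Sigma Az=0$ implies $\scp{\Sigma Az}{Az}=0$, and
hence $z=-\Sigma Az=0$. The choice $\Sigma=0$ gives products with $\mK$ and
$\mK^*$.

A \emph{$k$-query method} is a deterministic procedure that knows $\mF$ and
$\mG$, makes $k$ adaptive queries, and then outputs a point of $Z$. Its other
computations are unrestricted. The method of Table~\ref{tab:method} is of this
type.

\begin{theorem}
  \label{thm:lower}
  Let $k\ge1$.
  \begin{enumerate}
  \item Let $2\le p\le\infty$ and $\gamma=(k+1)^{-2/p}$. There are spaces of
    dimension $\mO(k^4)$ and $f\in X$ such that the following holds for
    \[
      \mF(x)=\tfrac\gamma2\norm[2]{x}^2-\scp{f}{x},\qquad
      \mG=\mI_{\{\norm[\infty]{y}\le1\}}.
    \]
    For every $k$-query method there is a $\mK$ with $\norm{\mK}\le2$ such that
    $Z_p(1,24)$ contains a saddle point and the output $z$ satisfies
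    \[
      \gap_{Z_p(1,24)}(z)\ge2^{-13}(k+1)^{-2+2/p}.
    \]
  \item There are pointwise functionals $\mF,\mG$ with the following property.
    For every $k$-query method that only uses scalar $\tau$, there is a $\mK$
    with $\norm{\mK}\le2$ such that $Z_\infty(1,1)$ contains a saddle point and
    \[
      \gap_{Z_\infty(1,1)}(z)\ge2^{-13}(k+1)^{-1}.
    \]
  \end{enumerate}
\end{theorem}

As in \cite{Nem,OX}, we build a chain-like operator while the method runs. A
linear solve would normally reveal the whole chain. To prevent this, each link
gets a sparse companion that cancels it for the current weights but hardly
affects the solution.

\begin{proof}
  We prove the first statement and then list the changes for the second.

  \emph{Setting.} Let $L=2k+1$, $\delta=(16L)^{-2}$ and $n=2k/\delta$. Each of
  $\Omega_X$ and $\Omega_Y$ consists of layers $0,\dots,L$ with $n$ indices
  each. We write $(a,b)=\frac1n\sum_ia_ib_i=2(L+1)\scp{a}{b}$. Let $\xi_0\in X$
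  be $1$ on layer $0$ and $0$ elsewhere, and put $f=\xi_0/4$.

  Call a vector \emph{flat} on an index set $I$ if it vanishes outside $I$, has
  entries in $[-1,1]$, and equals $\pm1$ on at least half of $I$. If
  $|I|\ge2k$, there is a flat vector orthogonal to any $k$ given vectors.
  Indeed, an extreme point of the corresponding section of the cube has at most
  $k$ entries different from $\pm1$.

  \emph{Construction.} Suppose that the $j$-th query $(\sigma,\tau,u^j)$ has
  been posed. We choose three vectors, each orthogonal to $u^1,\dots,u^j$.
  \begin{itemize}
  \item Let $\xi_j\in X$ be a multiple of a flat vector on layer $j$, with
    $(\xi_j,\xi_j)=1$. Then $\norm[\infty]{\xi_j}\le\sqrt2$.
  \item In layer $j$ of $\Omega_Y$, let $I_j$ consist of $\delta n$ indices
    with the largest values of $\tau$. Let $\beta_j\in Y$ be flat on the rest
    of this layer.
  \item Let $\alpha_j\in Y$ be a multiple of a flat vector on $I_j$, scaled so
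    that
    \begin{equation}
      \label{eq:balance}
      (\alpha_j,\tau\alpha_j)=(\beta_j,\tau\beta_j).
    \end{equation}
    If the right-hand side vanishes, take $\alpha_j=0$. Otherwise $\tau>0$ on
    $I_j$, so the scaling is possible.
  \end{itemize}
  The choice of $I_j$ implies $(\alpha_j,\alpha_j)\le(\beta_j,\beta_j)\le1$.
  Consequently,
  \begin{equation}
    \label{eq:sizes}
    \norm[\infty]{\alpha_j}\le\sqrt{2/\delta},\qquad
    a_j:=(\alpha_j,\sgn\alpha_j)\le\sqrt\delta,\qquad
    b_j:=(\beta_j,\sgn\beta_j)\ge\tfrac14.
  \end{equation}
  With $t_j=(\xi_j,x)$, define
  \[
    \mK_lx=\sum_{j=1}^l\bigl[(t_{j-1}-t_j)\beta_j+(t_{j-1}+t_j)\alpha_j\bigr].
  \]
  Then $\norm{\mK_l}\le2$, since the supports are disjoint, and
  \[
    \mK_l^*y=\sum_{j=1}^l\bigl[(\beta_j+\alpha_j,y)\,\xi_{j-1}
    -(\beta_j-\alpha_j,y)\,\xi_j\bigr].
  \]
  We answer the $j$-th query using $\mK_j$. For $k<j\le L$ we choose the
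  vectors in the same way, with $\tau=\id$ and orthogonal to $u^1,\dots,u^k$.

  \emph{Consistency.} Let $(x,y)$ be the answer to the $j$-th query. It agrees
  with $u^j$ on all layers beyond $j$. Hence
  $t_i=(\alpha_i,y)=(\beta_i,y)=0$ for $i>j$. Test the equation
  $x+\sigma\mK_j^*y=u_X^j$ with $\xi_j$, and $y-\tau\mK_jx=u_Y^j$ with
  $\eta=\beta_j-\alpha_j$. By \eqref{eq:balance},
  $(\eta,\tau(\beta_j+\alpha_j))=0$, so
  \[
    t_j=(\xi_j,\sigma\xi_j)\,(\eta,y),\qquad
    (\eta,y)=-(\eta,\tau\eta)\,t_j.
  \]
  This forces $t_j=0$. It follows that $\mK_lx=\mK_jx$ and $\mK_l^*y=\mK_j^*y$
  for all $l\ge j$. The method thus receives the same answers for $\mK_k$ and
  $\mK_L$, and it produces the same output for both.

  \emph{Saddle points.} For $l\in\{k,L\}$ define $\theta_l$ and
  $c_1,\dots,c_l$ by
  \[
    (l+1)\gamma\theta_l=\frac14-2\sum_{j=1}^la_j,\qquad
    c_j=(l+1-j)\gamma\theta_l+a_j+2\sum_{i=j+1}^la_i.
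  \]
  By \eqref{eq:sizes}, $\frac18\le(l+1)\gamma\theta_l\le\frac14$ and
  $0\le c_j\le\frac14\le b_j$. Put
  \[
    x^{(l)}=\theta_l\sum_{j=0}^l\xi_j,\qquad
    y^{(l)}=\sum_{j=1}^l\Bigl(\sgn\alpha_j+\frac{c_j}{b_j}\sgn\beta_j\Bigr).
  \]
  Then $\norm[\infty]{y^{(l)}}\le1$ and
  $\mK_lx^{(l)}=2\theta_l\sum_{j\le l}\alpha_j\in\partial\mG(y^{(l)})$.
  Moreover, $(\beta_j\pm\alpha_j,y^{(l)})=c_j\pm a_j$. Comparing the
  coefficients of $\xi_0,\dots,\xi_l$ shows that
  $\gamma x^{(l)}+\mK_l^*y^{(l)}=f$. So $(x^{(l)},y^{(l)})$ is a saddle point
  for $\mK_l$.

  We have $\theta_l\le\frac14(k+1)^{2/p-1}\le\frac14$ and $\gamma\le1$. Hence
  $x^{(l)}$ and $\mK_l^*y^{(l)}$ have entries in $[-1,1]$. The vector
  $\mK_lx^{(l)}$ is supported on a fraction at most $\delta$ of all indices, so
  \[
    \norm[p]{\mK_lx^{(l)}}\le2\sqrt2\,\theta_l\,\delta^{1/p-1/2}
    \le\frac{\sqrt2}{2}\Bigl(\frac{16L}{k+1}\Bigr)^{1-2/p}\le23.
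  \]
  Thus each saddle point lies in the set $Z_p(1,24)$ of its problem.

  \emph{Conclusion.} The vector $x^{(k)}$ vanishes on the last $(L+1)/2$
  layers, so $\norm[2]{x^{(L)}-x^{(k)}}\ge\theta_L/2$. The output $(x,y)$
  therefore satisfies $\norm[2]{x-x^{(l)}}\ge\theta_L/4$ for one
  $l\in\{k,L\}$. For this $l$, strong convexity of $\mF$ bounds the gap from
  below by
  \[
    \mL(x,y^{(l)})-\mL(x^{(l)},y)\ge\frac\gamma2\norm[2]{x-x^{(l)}}^2
    \ge\frac{\gamma\theta_L^2}{32}\ge\frac{2^{-13}}{\gamma(k+1)^2}.
  \]

  \emph{Scalar step-sizes.} Take $\gamma=1/(k+1)$ and $\delta=1/2$. Since
  $\tau$ is scalar, $I_j$ can be fixed in advance as the first half of layer
  $j$. On these indices, replace the integrand $\mI_{[-1,1]}$ of $\mG$ by
  $\mI_{\{0\}}$. The construction and the consistency argument are unchanged.
  In the saddle points, omit the terms $\sgn\alpha_j$ and replace $a_j$ by $0$.
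  Now $\theta_l\le\frac14$ and $\norm[\infty]{\alpha_j}\le2$ give
  $\norm[\infty]{\mK_lx^{(l)}}\le1$, so the saddle points lie in
  $Z_\infty(1,1)$. The last display yields the claim.
\end{proof}

\begin{remark}
  For $p=\infty$, the first instance is the problem
  $\min_x\frac12\norm[2]{x-f}^2+\norm[1]{\mK x}$ with $\norm{\mK}\le2$. This is
  the denoising model of \cite{BS} with a general operator in place of the
  gradient. The order $1/k^2$ obtained there therefore cannot be improved by
  any choice of diagonal step-size operators. By Theorem~\ref{thm:main}, the
  same order is attainable without strong convexity.
\end{remark}

\section{Summary and conclusions}
\label{sec:summary}

For pointwise convex functionals, the implicit linear step of the
Douglas--Rachford method improves the dimension-free order of convergence,
provided that the step-sizes adapt to each point. The optimal order is
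determined by the integrability exponent of the test set, as
Table~\ref{tab:summary} shows.

\begin{table}[ht]
  \centering
  \begin{tabular}{lllll}
    \toprule
    Step-sizes & Prerequisites & Order & Upper bound & Lower bound\\
    \midrule
    scalar & $L^p$ bounds & $k^{-1}$ & \cite{BS} & Theorem~\ref{thm:lower}\\
    pointwise & $L^p$ bounds & $k^{-2+2/p}$ & Theorem~\ref{thm:main}
      & Theorem~\ref{thm:lower}\\
    pointwise & $L^\infty$ bounds & $k^{-2}$ & Theorem~\ref{thm:main}
      & Theorem~\ref{thm:lower}\\
    \bottomrule
  \end{tabular}
  \caption{Optimal dimension-free order of the restricted gap after $k$ linear
    solves, for $2\le p\le\infty$ and without strong convexity.}
  \label{tab:summary}
\end{table}

These results count linear solves. The systems have variable coefficients, so
on a grid they call for sparse factorization or multigrid methods rather than
fast transforms. For integrands outside Proposition~\ref{prop:explicit}, the
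general centering requires $d$-dimensional integrals. We have not optimized the
constants and make no claim about practical performance. It remains open
whether the iterates themselves converge, whether one method can adapt to
unknown $p$, $R$ and $S$ with the same bound, and whether
Theorem~\ref{thm:lower} extends to randomized methods.

\end{document}
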